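\documentclass[preprint,1p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wt}{\widetilde}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\DD}{\mathcal{D}_n}

\begin{document}
\begin{frontmatter}
\title{Sharp dimension dependence in the perturbation analysis of the matrix equation
$X-\sum_{i=1}^{m}A_i^*X^{p_i}A_i=Q$ with $0<p_i<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be the positive definite solution of the $n\times n$ equation
$X-\sum_{i=1}^m A_i^*X^{p_i}A_i=Q$. Fix exponents $0<p_i<1$ and a number $\kappa>1$, and restrict attention to data with $Q\geq I$ and $X\leq\kappa I$. A critical exponent $s>0$ is identified such that, on this class, a Lipschitz perturbation bound in the Schatten $r$-(quasi)norm holds with a constant independent of $n$ if and only if $r>s$. The order of growth of the best constant is found for every $0<r\leq s$. In particular, the largest Frobenius condition number is of order $1$, $\log n$ or $n^{1/2-1/s}$, according as $(1-1/\kappa)^2\sum p_i^2$ is less than, equal to or greater than $1$. After a rank-one change of the data within the class, the $j$th singular value of the change in $X$ is $O(j^{-1/s})$. Examples attain this order for all $j$ up to a fixed fraction of $n$, so exponential decay fails even for $m=1$.
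\end{abstract}
\end{frontmatter}

\section{Introduction}
The subject of this paper is the sensitivity, for large $n$, of the nonlinear matrix equation
\begin{equation}\label{eq:main}
X-\sum_{i=1}^{m}A_i^*X^{p_i}A_i=Q,\qquad 0<p_i<1,
\end{equation}
with complex $n\times n$ coefficients $A_i$ and positive definite $Q$. There is exactly one positive definite solution, which we call the solution. We stack the $A_i$ into an $mn\times n$ matrix $A$ and call $(A,Q)$ the data.

The substitution $(A_i,Q,X)\mapsto(t^{(1-p_i)/2}A_i,tQ,tX)$ preserves Eq.~\eqref{eq:main}, so one may assume $Q\geq I$. To separate the effect of the dimension from that of bad scaling, we fix $m$, the $p_i$ and a number $\kappa>1$, and put
\[
\DD=\{(A,Q):\ Q\geq I,\ X\leq\kappa I\},\qquad \theta=1-1/\kappa,\qquad q=\theta\max_i p_i .
\]
Up to scaling, $\DD$ consists of all data with $\|X\|\,\|Q^{-1}\|\leq\kappa$.

Existence and uniqueness are due to Duan, Liao and Tang \cite{DLT}, and Lim \cite{Lim} derived them from a contraction in the Thompson metric. Perturbation bounds were given for $m=1$ by Boneva, Konstantinov and Petkov \cite{BKP} and by Jia and Gao \cite{JG}, and for $Q=0$ in \cite{DPD}. For general $m$, Li \cite{Li} stated perturbation and residual bounds in the spectral norm, in which $n$ does not appear, and studied a condition number in the Frobenius norm. This raises the question whether such bounds can be carried over to the Frobenius norm, or to norms that give still more weight to small singular values.

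A related question concerns low-rank changes of the data. Under suitable spectral conditions, the resulting change in the solution has exponentially decaying singular values for Sylvester equations \cite{KMR}, for Riccati equations with a low-rank quadratic term \cite{KKM}, and for the matrix square root \cite{SDA}. Fast updating methods rest on this fact. For linear equations with several terms, weaker upper bounds were obtained from a Neumann series in \cite{JMPR}. We know of no earlier lower bound for Eq.~\eqref{eq:main} on either question.

We show that on $\DD$ both questions are governed by one number $s>0$. If $\theta\sum p_i\geq1$, then $s$ is the root of
\begin{equation}\label{eq:moran}
(\theta p_1)^s+\dots+(\theta p_m)^s=1 .
\end{equation}
Otherwise $s<1$, and $s$ is given by an extremal problem for Loewner matrices. For $0<r\leq\infty$, the best Lipschitz constant of the solution on $\DD$ in the Schatten $r$-(quasi)norm is of exact order
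\begin{equation}\label{eq:omega}
\omega_r(n)=\begin{cases}1,& r>s,\\ (\log n)^{\max\{1,1/s\}},& r=s,\\ n^{1/r-1/s},& r<s.\end{cases}
\end{equation}
The largest condition number on $\DD$, as defined in \cite{Li}, is of order $\omega_2(n)$. Hence it is bounded in $n$ for every $\kappa$ if and only if $\sum p_i^2\leq1$. This always holds for one term and can fail for two. After a rank-one change within $\DD$, the singular values of the change in $X$ decay like $j^{-1/s}$ in the worst case. This is so for every $m\geq1$, however close $\kappa$ is to $1$.

Section 2 collects known lemmas. The exponent $s$ is defined in Section 3, where its behaviour as $\kappa\to1$ and $\kappa\to\infty$ is also found. Upper bounds are proved in Section 4 and matching lower bounds in Section 5. Section 6 treats the condition number. Section 7 gives an explicit example and a random one.

We write $Y\geq Z$ for the positive semidefinite order and $\sigma_1(Y)\geq\sigma_2(Y)\geq\cdots$ for the singular values, continued by zeros. Further, $\nu_Y(t)=\#\{j:\sigma_j(Y)>t\}$ and $\|Y\|_r=(\sum_j\sigma_j(Y)^r)^{1/r}$. Thus $\|\cdot\|=\|\cdot\|_\infty$ is the spectral norm and $\|\cdot\|_F=\|\cdot\|_2$. We put $\bar r=\min\{1,r\}$, and $|p|_r$ is the $\ell^r$ norm of $(p_1,\dots,p_m)$. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $m$, the $p_i$, $\kappa$ and, where it occurs, $r$. The relation $a\asymp b$ means $cb\leq a\leq Cb$. Always $n\geq2$.

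\section{Preliminaries}
For spectral decompositions $\wt X=\sum_x x\wt\Pi_x$ and $X=\sum_y y\Pi_y$ and a function $k$ of two variables, put
\[
k[\wt X,X]\,Y=\sum_{x,y}k(x,y)\,\wt\Pi_xY\Pi_y .
\]
In eigenbases of $\wt X$ and $X$ this is an entrywise product. Let $\ell_i(x,y)=(x^{p_i}-y^{p_i})/(x-y)$, with $\ell_i(x,x)=p_ix^{p_i-1}$.

\begin{lemma}\label{lem:power}
\cite[Chapter V]{Bh}. On positive definite matrices the map $X\mapsto X^{p_i}$ is monotone and concave, and its Fr\'echet derivative is $\ell_i[X,X]$. Moreover,
\[
\wt X^{p_i}-X^{p_i}=\ell_i[\wt X,X](\wt X-X),\qquad
\ell_i(x,y)=\frac{\sin p_i\pi}{\pi}\int_0^\infty\frac{t^{p_i}\,dt}{(t+x)(t+y)} .
\]
\end{lemma}

\begin{lemma}\label{lem:exist}
\cite{DLT,Lim}. Eq.~\eqref{eq:main} has a unique positive definite solution.
\end{lemma}

Singular $A_i$ are allowed here. Indeed, the iterates of $X\mapsto Q+\sum A_i^*X^{p_i}A_i$ from $Q$ increase and are bounded. If two solutions satisfy $X\leq tX'$ with $t>1$, then $X\leq t^{\max p_i}X'$, which gives uniqueness.

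\begin{lemma}\label{lem:sv}
\cite[Chapters 3 and 5]{HJ}, \cite{Mc}. Let $0<r\leq\infty$.
\begin{enumerate}
\item[(i)] $\sigma_{j+k-1}(Y+Z)\leq\sigma_j(Y)+\sigma_k(Z)$. Hence $\nu_{Y+Z}(t+t')\leq\nu_Y(t)+\nu_Z(t')$.
\item[(ii)] $\|Y+Z\|_r^{\bar r}\leq\|Y\|_r^{\bar r}+\|Z\|_r^{\bar r}$ and $\|YZ\|_r\leq\|Y\|_{2r}\|Z\|_{2r}$.
\item[(iii)] If $r\geq1$ and $k(x,y)=\langle g_x,g_y\rangle$ for vectors in a Hilbert space with $\|g_x\|^2\leq a$, then $\|k[\wt X,X]Y\|_r\leq a\|Y\|_r$.
\end{enumerate}
\end{lemma}

The next lemma is needed only in Example~\ref{ex:random}.

\begin{lemma}\label{lem:free}
\cite{Vo}, \cite[Section 5.4]{AGZ}. Let $X_n$ be uniformly bounded real diagonal matrices whose eigenvalue distributions tend to $\mu$, and let $U_n$ be Haar distributed unitary matrices. For every noncommutative polynomial $F$, the number $n^{-1}\tr F(X_n,U_n,U_n^*)$ tends in probability to $\tau(F(x,u,u^*))$. Here $\tau$ is a tracial state, $x$ has distribution $\mu$, and $u$ is a Haar unitary that is $*$-free from $x$.
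\end{lemma}

\section{The critical exponent of Eq.~(\ref{eq:main})}
For $x,y\in[1,\kappa]$ define
\[
h_i(x,y)=(xy)^{-p_i/2}\,\ell_i(x,y),\qquad k_i(x,y)=\sqrt{(x-1)(y-1)}\;h_i(x,y).
\]
Then $h_i(x,x)=p_i/x$ and $k_i(x,x)=p_i(1-1/x)\leq\theta p_i$. By a \emph{measure} we mean a probability measure $\mu=\sum_a\pi_a\delta_{x_a}$ on $[1,\kappa]$ with finitely many atoms. For $r>0$ put
\begin{equation}\label{eq:P}
K_i(\mu)=\bigl(\sqrt{\pi_a\pi_b}\;k_i(x_a,x_b)\bigr)_{a,b},\qquad
P(r,\mu)=\sum_{i=1}^m\tr K_i(\mu)^r,\qquad P(r)=\sup_\mu P(r,\mu).
\end{equation}

\begin{lemma}\label{lem:exp}
There are real functions $f_{ij}$ and $\phi_{ij}(x)=\sqrt{x-1}\,f_{ij}(x)$ on $[1,\kappa]$ such that
\[
h_i(x,y)=\sum_{j\geq0}f_{ij}(x)f_{ij}(y),\qquad k_i(x,y)=\sum_{j\geq0}\phi_{ij}(x)\phi_{ij}(y),
\]
and, for all $l\geq0$,
\begin{equation}\label{eq:tail}
\sum_{j\geq l}f_{ij}(x)^2\leq p_i\theta^{2l},\qquad
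\sum_{j\geq l}\phi_{ij}(x)^2\leq p_i\theta^{2l+1},\qquad
\sigma_{l+1}(K_i(\mu))\leq p_i\theta^{2l+1}.
\end{equation}
The matrix $K_i(\mu)$ is positive semidefinite, and it is positive definite if $1$ is not an atom of $\mu$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:power}, $h_i(x,y)=\langle g_x,g_y\rangle$ in $L^2((0,\infty),\pi^{-1}\sin(p_i\pi)t^{p_i}dt)$, where $g_x(t)=x^{-p_i/2}(t+x)^{-1}$. These functions are linearly independent, which proves the last assertion. In the identity
\[
\frac1{t+x}=\sum_{j<l}\frac{(\kappa-x)^j}{(t+\kappa)^{j+1}}+\Bigl(\frac{\kappa-x}{t+\kappa}\Bigr)^l\frac1{t+x}
\]
we have $0\leq(\kappa-x)/(t+\kappa)\leq\theta$. So the squared distance from $g_x$ to the span of $(t+\kappa)^{-1},\dots,(t+\kappa)^{-l}$ is at most $\theta^{2l}\|g_x\|^2=\theta^{2l}p_i/x$. Orthonormalize the sequence $(t+\kappa)^{-j-1}$, $j\geq0$, and let $f_{ij}(x)$ be the coefficients of $g_x$. Parseval's identity gives the expansions and the first two bounds. Finally,
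\begin{equation}\label{eq:K}
K_i(\mu)=\sum_{j\geq0}z_{ij}z_{ij}^T,\qquad z_{ij}=\bigl(\sqrt{\pi_a}\,\phi_{ij}(x_a)\bigr)_a .
\end{equation}
The terms with $j<l$ have total rank at most $l$, and the others have total trace at most $p_i\theta^{2l+1}$. This is the third bound.
\end{proof}

\begin{theorem}\label{thm:s}
For all $r>0$,
\begin{equation}\label{eq:Pbounds}
\sum_{i=1}^m(\theta p_i)^r\leq P(r)\leq\frac1{1-\theta^{2r}}\sum_{i=1}^m(\theta p_i)^r,
\end{equation}
with equality on the left if $r\geq1$. The function $P$ is strictly decreasing, and there is a unique $s>0$ with
\[
P(s)=1 .
\]
If $\theta\sum p_i\geq1$, then $s\geq1$ and $s$ is the root of \eqref{eq:moran}. Otherwise $s<1$.
\end{theorem}
\begin{proof}
The lower bound is $P(r,\delta_\kappa)$, and the upper bound follows from \eqref{eq:tail}. For $r\geq1$ we have $\tr K_i(\mu)^r\leq(\tr K_i(\mu))^r\leq(\theta p_i)^r$. As a finite-valued supremum of convex functions, $P$ is continuous. All eigenvalues of the $K_i(\mu)$ are at most $q$, so $P(r')\leq q^{r'-r}P(r)$ for $r'>r$. If $\mu$ has exactly two atoms, both greater than $1$, then $P(r,\mu)\to2m>1$ as $r\to0$. The assertions follow.
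\end{proof}

From now on $s$ denotes this \emph{critical exponent}. The next theorem describes it at both ends of the range $s<1$. The golden ratio appears for $m=1$.

\begin{theorem}\label{thm:asym}
Fix $m$ and the $p_i$, and let $\varphi_m=(m+\sqrt{m^2+4})/2$. Then $s\leq\log\varphi_m/\log(1/\theta)$, and the ratio of the two sides tends to $1$ as $\kappa\to1$. If $\sum p_i\leq1$, then $s\to1$ as $\kappa\to\infty$.
\end{theorem}
\begin{proof}
Put $z=\theta^s$. By \eqref{eq:Pbounds}, $1\leq mz/(1-z^2)$, that is, $z\geq1/\varphi_m$. This is the inequality, and it shows that $s\to0$ as $\kappa\to1$.

Fix $l$ and let $\mu$ be uniform on the points $x_a=1+(\kappa-1)a/l$, $1\leq a\leq l$. Passing from the functions $(t+x_a)^{-1}$ to their divided differences gives
\[
\det K_i(\mu)=l^{-l}\,D_i\prod_a(x_a-1)x_a^{-p_i}\prod_{b<a}(x_a-x_b)^2 ,
\]
where $D_i$ is the Gram determinant of the functions $\prod_{b\leq a}(t+x_b)^{-1}$, $1\leq a\leq l$. As $\kappa\to1$, $D_i$ tends to the positive Gram determinant of $(t+1)^{-1},\dots,(t+1)^{-l}$. Thus $\det K_i(\mu)\geq c_l\theta^{l^2}$ for $\kappa$ near $1$, with $c_l>0$ independent of $\kappa$. Since $\sum_{j<l}(2j+1)=l^2$, \eqref{eq:tail} forces $\sigma_{j+1}(K_i(\mu))\geq c_l\theta^{2j+1}$ for $j<l$. Therefore $1\geq mc_l^s\sum_{j<l}z^{2j+1}$. As $c_l^s\to1$ and $l$ is arbitrary, every limit point $z_*$ of $z$ satisfies $m\sum_{j\geq0}z_*^{2j+1}\leq1$. Hence $z\to1/\varphi_m$.

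For the last assertion let $\mu$ be uniform on the points $\kappa^{a/l}$, $1\leq a\leq l$. We have $k_i(x,y)\leq\sinh(p_iu)/\sinh u$ with $u=\frac12\log(x/y)$, so $K_i(\mu)\to(p_i/l)I$ as $\kappa\to\infty$. For $r<1$ this gives $\liminf P(r)\geq l^{1-r}\sum p_i^r$, which exceeds $1$ for large $l$. Hence $\liminf s\geq1$, while $s<1$ by Theorem~\ref{thm:s}.
\end{proof}

The construction in Section 5 needs nearly extremal measures with few atoms.

\begin{lemma}\label{lem:atoms}
For each $l\geq1$ there is a measure $\mu^{(l)}$ with at most $ml^2+1$ atoms such that $P(s,\mu^{(l)})\geq1-C\theta^{2sl}$. If $s\geq1$, one can take $\mu^{(l)}=\delta_\kappa$.
\end{lemma}
\begin{proof}
The case $s\geq1$ is in Theorem~\ref{thm:s}. Let $s<1$ and choose $\mu$ with $P(s,\mu)\geq1-\theta^{2sl}$. Let $K_{i,l}(\mu)$ be the sum of the terms with $j<l$ in \eqref{eq:K}. By Lemma~\ref{lem:sv}(ii) and \eqref{eq:tail},
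\[
\tr K_i(\mu)^s\leq\tr K_{i,l}(\mu)^s+\sum_{j\geq l}\theta^{(2j+1)s}.
\]
The nonzero eigenvalues of $K_{i,l}(\mu)$ are those of the Gram matrix $(\int\phi_{ij}\phi_{ij'}\,d\mu)_{j,j'<l}$. By Carath\'eodory's theorem, some measure $\mu^{(l)}$ with at most $ml^2+1$ atoms has the same $m$ Gram matrices. Since $K_i(\mu^{(l)})\geq K_{i,l}(\mu^{(l)})$, this measure has the required property.
\end{proof}

\section{Perturbation bounds for Eq.~(\ref{eq:main})}
Let $(A,Q)$ and $(\wt A,\wt Q)$ belong to $\DD$, with solutions $X$ and $\wt X$. Write $\Delta A=\wt A-A$, $\Delta Q=\wt Q-Q$ and $\Delta X=\wt X-X$. These differences need not be small. Subtracting the two equations and using Lemma~\ref{lem:power}, we get the exact identity
\begin{equation}\label{eq:diff}
\LL\Delta X=E,\qquad \LL=I-\Phi,
\end{equation}
where
\[
\Phi Y=\sum_{i=1}^m\wt A_i^*\bigl(\ell_i[\wt X,X]Y\bigr)A_i,\qquad
E=\Delta Q+\sum_{i=1}^m\bigl(\wt A_i^*\wt X^{p_i}\Delta A_i+\Delta A_i^*X^{p_i}A_i\bigr).
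\]
Since $\sum A_i^*X^{2p_i}A_i\leq\kappa(X-Q)\leq\kappa^2I$, and likewise for the perturbed data,
\begin{equation}\label{eq:E}
\|E\|_r^{\bar r}\leq\|\Delta Q\|_r^{\bar r}+2(\kappa\|\Delta A\|_r)^{\bar r},\qquad
\rank E\leq\rank\Delta Q+2\rank\Delta A .
\end{equation}

We factor the coefficients in the manner of \cite[Theorem 3.2]{Li}. Put $N=(X-I)^{1/2}$. Because $\sum A_i^*X^{p_i}A_i=X-Q\leq N^2$, there are matrices $V_i$ with
\begin{equation}\label{eq:factor}
A_i=X^{-p_i/2}V_iN,\qquad \sum_{i=1}^mV_i^*V_i\leq I .
\end{equation}
Let $V$ be the block column of the $V_i$, and define $\wt N$ and $\wt V$ in the same way. Set
\[
\WW Y=\wt NYN,\qquad \Gamma Y=\sum_{i=1}^m\wt V_i^*\bigl(h_i[\wt X,X]Y\bigr)V_i,\qquad
\Psi Y=\sum_{i=1}^m\wt V_i^*\bigl(k_i[\wt X,X]Y\bigr)V_i .
\]
Then $\Phi=\WW\Gamma$, $\Psi=\Gamma\WW$ and $\sigma_j(\WW Y)\leq(\kappa-1)\sigma_j(Y)$.

For $r<1$ the next proof uses the standard device of testing a Schur multiplier on rank-one matrices; see \cite{AP}.

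\begin{lemma}\label{lem:Psi}
For all $n\times n$ matrices $Y$ and $0<r<\infty$,
\[
\|\Psi Y\|\leq q\|Y\|,\qquad\|\Psi Y\|_r^r\leq P(r)\|Y\|_r^r,\qquad\|\Gamma Y\|_r\leq C\|Y\|_r .
\]
For $1\leq r\leq\infty$ the last bound holds with $C=|p|_r$.
\end{lemma}
\begin{proof}
We abbreviate $k_i[\wt X,X]Y$ to $k_iY$. Then $\Psi Y=\wt V^*\diag(k_1Y,\dots,k_mY)V$ with contractions $\wt V$ and $V$, so
\begin{equation}\label{eq:block}
\|\Psi Y\|\leq\max_i\|k_iY\|,\qquad\|\Psi Y\|_r^r\leq\sum_i\|k_iY\|_r^r .
\end{equation}
The same holds for $\Gamma$ and $h_i$. For $1\leq r\leq\infty$ all claims now follow from Lemma~\ref{lem:sv}(iii).

Let $r<1$. From $h_iY=\sum_jf_{ij}(\wt X)Yf_{ij}(X)$ we get $\|\Gamma Y\|_r^r\leq\sum_{i,j}(p_i\theta^{2j})^r\|Y\|_r^r$. For $\Psi$, the singular value decomposition and Lemma~\ref{lem:sv}(ii) reduce the claim to $Y=uv^*$ with unit vectors $u,v$. Then $k_iY=F_iG_i^*$, where $F_i$ and $G_i$ have the columns $\phi_{ij}(\wt X)u$ and $\phi_{ij}(X)v$, $j\geq0$. We have
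\[
F_iF_i^*=\sum_{x,y}k_i(x,y)(\wt\Pi_xu)(\wt\Pi_yu)^* .
\]
The vectors $\wt\Pi_xu$ are orthogonal, so this matrix has the same nonzero eigenvalues as $K_i(\mu)$, where $\mu=\sum_x\|\wt\Pi_xu\|^2\delta_x$. Similarly $G_iG_i^*$ corresponds to $\mu'=\sum_y\|\Pi_yv\|^2\delta_y$. Hence
\[
\|k_iY\|_r^r\leq\|F_i\|_{2r}^r\|G_i\|_{2r}^r\leq\tfrac12\bigl(\tr K_i(\mu)^r+\tr K_i(\mu')^r\bigr).
\]
Neither measure depends on $i$, so \eqref{eq:block} gives $\|\Psi Y\|_r^r\leq P(r)$.
\end{proof}

Since $q<1$ and $\Phi^{k+1}=\WW\Psi^k\Gamma$, the operator $\LL$ is invertible and
\begin{equation}\label{eq:inv}
\LL^{-1}=\sum_{k\geq0}\Phi^k=I+\WW(I-\Psi)^{-1}\Gamma .
\end{equation}
At $r=s$, estimating this series term by term loses a logarithm. The loss is avoided by cutting singular values at a variable level, as in the classical proofs of weak-type inequalities.

\begin{lemma}\label{lem:weak}
If $0<r<s$, then for all $Y$ and $j\geq1$,
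\[
\sigma_j(\LL^{-1}Y)^s\leq C\,\|Y\|_r^r\,\|Y\|^{s-r}/j .
\]
\end{lemma}
\begin{proof}
Let $Z=(I-\Psi)^{-1}Y$, so that $Z=Y+\Psi Z$ and $\|Z\|\leq\|Y\|/(1-q)$. We first show that
\begin{equation}\label{eq:rank}
\nu_Z(t)\leq Cd\,\|Y\|^st^{-s},\qquad d=\rank Y,\quad t>0 .
\end{equation}
Put $g(t)=\sum_j(\sigma_j(Z)-t)_+^s$. The singular value decomposition gives $Z=B+S$ with $\|S\|\leq t$ and $\|B\|_s^s=g(t)$. Then
\[
\sigma_{j+d}(Z)\leq\sigma_j(\Psi Z)\leq\sigma_j(\Psi B)+qt .
\]
As $P(s)=1$, Lemma~\ref{lem:Psi} yields
\[
g(qt)\leq d\|Z\|^s+\|\Psi B\|_s^s\leq d\|Z\|^s+g(t).
\]
Every singular value of $Z$ contributes a nonnegative amount to $g(qt)-g(t)$. One that lies in $(t,2t]$ contributes at least $t^s\min_{1\leq u\leq2}((u-q)^s-(u-1)^s)\geq ct^s$. So at most $Cd\|Y\|^st^{-s}$ singular values lie in $(t,2t]$. Summing over $t,2t,4t,\dots$ proves \eqref{eq:rank}.

Now normalize $\|Y\|=1$ and write $Y=\sum_{l\geq0}Y_l$, where $Y_l$ collects the singular values in $(2^{-l-1},2^{-l}]$. Then $\rank Y_l\leq2^{(l+1)r}\|Y\|_r^r$. Put $\alpha=2^{-(s-r)/(2s)}$ and $t_l=(1-\alpha)\alpha^lt$. By Lemma~\ref{lem:sv}(i) and \eqref{eq:rank},
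\[
\nu_Z(t)\leq C\|Y\|_r^r\sum_l2^{-l(s-r)}t_l^{-s}\leq C\|Y\|_r^r\,t^{-s}.
\]
By homogeneity, $\nu_Z(t)\leq C\|Y\|_r^r\|Y\|^{s-r}t^{-s}$ for all $Y$. The same bound holds trivially for $\nu_Y(t)$. Since $\Gamma$ is bounded in $\|\cdot\|_r$ and in $\|\cdot\|$, it holds for $\nu_{\LL^{-1}Y}(t)$ by \eqref{eq:inv}. Let $t$ increase to $\sigma_j(\LL^{-1}Y)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $(A,Q)$ and $(\wt A,\wt Q)$ belong to $\DD$.
\begin{enumerate}
\item[(i)] If $\rank\Delta Q+\rank\Delta A\leq d$, then for all $j\geq1$,
\[
\sigma_j(\Delta X)\leq C\,(d/j)^{1/s}\,(\|\Delta Q\|+\|\Delta A\|).
\]
\item[(ii)] For $0<r\leq\infty$ we have $\|\LL^{-1}Y\|_r\leq C\omega_r(n)\|Y\|_r$ for all $Y$, and
\[
\|\Delta X\|_r\leq C\,\omega_r(n)\,(\|\Delta Q\|_r+\|\Delta A\|_r).
\]
\item[(iii)] If $1\leq r\leq\infty$ and $\theta|p|_r<1$, then
\[
\|\Delta X\|_r\leq\frac{\kappa}{1-\theta|p|_r}\,\bigl(\|\Delta Q\|_r+2\kappa\|\Delta A\|_r\bigr).
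\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), apply Lemma~\ref{lem:weak} to $E$ with $r=s/2$, and use \eqref{eq:E} and $\|E\|_r^r\leq2d\|E\|^r$.

For (ii) it suffices, by \eqref{eq:diff} and \eqref{eq:E}, to bound $\LL^{-1}$. If $r>s$, then $\Psi$ is a strict contraction in $\|\cdot\|_r$ by Lemma~\ref{lem:Psi}, and we sum the series \eqref{eq:inv}. If $r=s$, then $\|\Psi^kY\|_s\leq\min\{1,n^{1/s}q^k\}\|Y\|_s$. Hence
\[
\|(I-\Psi)^{-1}Y\|_s^{\bar s}\leq\sum_{k\geq0}\|\Psi^kY\|_s^{\bar s}\leq C\log n\,\|Y\|_s^{\bar s},
\]
and \eqref{eq:inv} applies again. If $r<s$, Lemma~\ref{lem:weak} gives $\sigma_j(\LL^{-1}Y)\leq Cj^{-1/s}\|Y\|_r$, and $\sum_{j\leq n}j^{-r/s}\leq Cn^{1-r/s}$.

In case (iii), by \eqref{eq:inv} the norm of $\LL^{-1}$ is at most $1+(\kappa-1)|p|_r/(1-\theta|p|_r)$. Since $\kappa-1=\kappa\theta$, this is at most $\kappa/(1-\theta|p|_r)$.
\end{proof}

\section{Lower bounds for Eq.~(\ref{eq:main})}
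From here on, the operators $\Phi$, $\Psi$ and $\LL$ of the data $(A,Q)$ are those of Section 4 with $(\wt A,\wt Q)=(A,Q)$ and $\wt V=V$. Then $\LL$ is the Fr\'echet derivative of the left side of Eq.~\eqref{eq:main} with respect to $X$. By the Schur product theorem and \eqref{eq:inv}, $\Phi$ and $\LL^{-1}$ preserve positive semidefiniteness. This lets us pass from derivatives to finite perturbations.

\begin{lemma}\label{lem:comp}
Let $(A,Q)\in\DD$ and $0\leq H\leq Q-I$. Then $(A,Q-H)\in\DD$, and its solution $\wt X$ satisfies $X-\wt X\geq\LL^{-1}H\geq0$.
\end{lemma}
\begin{proof}
By concavity, $X^{p_i}-\wt X^{p_i}\geq\ell_i[X,X](X-\wt X)$. Subtracting the two equations gives $\LL(X-\wt X)\geq H$. Apply $\LL^{-1}$. In particular $\wt X\leq X\leq\kappa I$.
\end{proof}

The extremal data are built on a weighted tree. At each step $\Psi$ splits a rank-one matrix into pieces in a nearly extremal way, and $V$ sends each piece to new coordinates, where it is split again. Light vertices are given measures with few atoms, so that the dimension stays proportional to the number of vertices.

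Take the measures of Lemma~\ref{lem:atoms}, with $\mu^{(l)}=\delta_\kappa$ if $s\geq1$. Fix $l_0$ such that
\begin{equation}\label{eq:loss}
\sum_{l\geq l_0}\bigl(1-P(s,\mu^{(l)})\bigr)\leq\tfrac12 .
\end{equation}
Let $0<\varepsilon<1$. The root $o$ has weight $\gamma_o=1$. A vertex $w$ of weight $\gamma_w>\varepsilon$ receives the measure
\[
\mu_w=\mu^{(l(w))},\qquad l(w)=l_0+\Bigl\lfloor\frac{\log(\gamma_w/\varepsilon)}{\log(1/q)}\Bigr\rfloor .
\]
For each $i$ and each positive eigenvalue $\lambda$ of $K_i(\mu_w)$, counted with multiplicity, $w$ has a child of \emph{type} $i$ and weight $\lambda\gamma_w$. Vertices of weight at most $\varepsilon$ have no children. Since $\lambda\leq q$, the tree is finite. Let $T$ be the set of vertices of weight greater than $\varepsilon$, and let $\gamma_{(1)}\geq\gamma_{(2)}\geq\cdots$ be their weights.

The following count adapts the stopping argument for self-similar sets, where \eqref{eq:moran} is known as Moran's equation \cite{Mo}.

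\begin{lemma}\label{lem:tree}
We have $|T|\asymp\varepsilon^{-s}$ and $\gamma_{(j)}\asymp j^{-1/s}$ for $1\leq j\leq|T|$. The numbers of atoms of the $\mu_w$, $w\in T$, add up to at most $C_0\varepsilon^{-s}$ for a constant $C_0$. Moreover, $\int(x-1)\,d\mu_w\geq c$ for all $w\in T$.
\end{lemma}
\begin{proof}
The children $w'$ of $w\in T$ satisfy $\sum\gamma_{w'}^r=\gamma_w^rP(r,\mu_w)$ for every $r>0$. Since $P(s,\mu_w)\leq1$, we have $\sum_{w\in S}\gamma_w^s\leq1$ for every antichain $S$, that is, every set in which no vertex descends from another.

The function $l(w)$ decreases strictly along each branch. So $\{w\in T:l(w)=l_0+k\}$ is an antichain, and it has at most $q^{ks}\varepsilon^{-s}$ elements. The total number of atoms is therefore at most
\[
\varepsilon^{-s}\sum_{k\geq0}q^{ks}\bigl(m(l_0+k)^2+1\bigr)=C_0\varepsilon^{-s}.
\]
The same antichains and \eqref{eq:loss} give
\begin{equation}\label{eq:loss2}
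\sum_{w\in T}\gamma_w^s\bigl(1-P(s,\mu_w)\bigr)\leq\tfrac12 .
\end{equation}

For $\varepsilon\leq t<1$ let $T(t)=\{w:\gamma_w>t\}$. Splitting it into the antichains $\{q^{-k}t<\gamma_w\leq q^{-k-1}t\}$ shows that $|T(t)|\leq Ct^{-s}$. Hence $\gamma_{(j)}\leq Cj^{-1/s}$. Let $S$ be the set of vertices outside $T(t)$ whose parents lie in $T(t)$. By telescoping and \eqref{eq:loss2},
\[
\sum_{w\in S}\gamma_w^s=1-\sum_{w\in T(t)}\gamma_w^s\bigl(1-P(s,\mu_w)\bigr)\geq\tfrac12 .
\]
On the other hand,
\[
\sum_{w\in S}\gamma_w^s\leq t^{s/2}\sum_{w\in S}\gamma_w^{s/2}\leq t^{s/2}P(s/2)\sum_{j\leq|T(t)|}\gamma_{(j)}^{s/2}\leq Ct^{s/2}|T(t)|^{1/2}.
\]
Thus $|T(t)|\geq ct^{-s}$. The lower bounds follow on taking $t=\varepsilon$, and $t=\gamma_{(j)}$ for $j\geq2$.

Finally, put $\beta=\int(x-1)\,d\mu_w$. Then $\tr K_i(\mu_w)\leq\beta$, so $\frac12\leq P(s,\mu_w)\leq\beta^{s/2}P(s/2)$. Hence $\beta\geq c$.
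\end{proof}

\begin{lemma}\label{lem:data}
For all sufficiently large $n$ there are real data $(A',I)$ and $(A,I+bb^T)$ in $\DD$ with the same solution $X$, where $b$ is a vector, $\rank(A'-A)=1$ and $\|A'-A\|^2\leq\|b\|^2\leq\kappa-1$. The operator $\LL$ of either set of data has the following properties.
\begin{enumerate}
\item[(i)] $\sigma_j(\LL^{-1}(bb^T))\geq cj^{-1/s}$ for $1\leq j\leq cn$.
\item[(ii)] If $s\geq1$, then $X=\kappa I$, and $\|\LL^{-1}G\|_s\geq c\log n\,\|G\|_s$ for some real $G\neq0$ with $0\leq G\leq X-I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\varepsilon=(C_0/n)^{1/s}$, so that $|T|\asymp n$. By Lemma~\ref{lem:tree} we can assign disjoint blocks of coordinates of $\mathbb R^n$ to the vertices $w\in T$, with one coordinate for each atom of $\mu_w$. Let $X$ be diagonal, with the atoms of $\mu_w$ in block $w$ and with $\kappa$ in the unused positions. Put $N=(X-I)^{1/2}$.

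Let $v_w$ be the unit vector supported in block $w$ whose entries are the square roots of the masses of $\mu_w$. Then $k_i[X,X](v_wv_w^T)$ is $K_i(\mu_w)$, placed in block $w$. Choose a real orthonormal eigenbasis of each $K_i(\mu_w)$. To a child $w'\in T$ of $w$ of type $i$ there corresponds a basis vector $u_{w'}$ in block $w$. The vectors $e_i\otimes u_{w'}\in\mathbb R^{mn}$, where $w'\in T\setminus\{o\}$ and $i$ is the type of $w'$, are orthonormal. So are the $v_{w'}$. Hence there is a real $mn\times n$ matrix $U$ with
\[
U^TU=I,\qquad Uv_{w'}=e_i\otimes u_{w'} .
\]
Define $A'$ by \eqref{eq:factor} with $V=U$, and $A$ by \eqref{eq:factor} with $V=U(I-v_ov_o^T)$. Put $b_w=Nv_w$ and $b=b_o$. Then
\[
\sum_i (A_i')^TX^{p_i}A_i'=X-I,\qquad \sum_iA_i^TX^{p_i}A_i=X-I-bb^T .
\]
Thus $X$ solves both equations. Also $A'-A=\diag(X^{-p_1/2},\dots,X^{-p_m/2})Uv_ob^T$. The vectors $b_w$ are orthogonal, and $c\leq\|b_w\|^2\leq\kappa-1$ by Lemma~\ref{lem:tree}. This proves the claims about $A'-A$ and $b$.

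For both choices of $V$ we have $V_i^Tu_{w'}=V^TUv_{w'}=v_{w'}$ when $w'$ has type $i$. Insert the spectral decompositions of the $K_i(\mu_w)$ into $\Psi(v_wv_w^T)$, and drop the terms that do not belong to children in $T$. Since $\Phi\WW=\WW\Psi$, we get
\[
\Phi(\gamma_wb_wb_w^T)\geq\sum_{w'\in T,\ w'\text{ a child of }w}\gamma_{w'}b_{w'}b_{w'}^T .
\]
Put $G=\sum_{w\in T}\gamma_wb_wb_w^T$, so that $0\leq G\leq N^2$. Let $|w|$ be the depth of $w$. Iterating the last inequality and using \eqref{eq:inv}, we obtain
\[
\LL^{-1}(bb^T)\geq G,\qquad \LL^{-1}G\geq\sum_{w\in T}(|w|+1)\gamma_wb_wb_w^T .
\]
By Lemma~\ref{lem:tree}, $\sigma_j(G)\asymp j^{-1/s}$ for $j\leq|T|$. This proves (i).

If $s\geq1$, all the measures equal $\delta_\kappa$. Then $X=\kappa I$ and $\gamma_w\geq(\theta\min p_i)^{|w|}$. Hence the vertex of weight $\gamma_{(j)}$ satisfies $|w|+1\geq c\log j$. It follows that
\[
\|\LL^{-1}G\|_s^s\geq c\sum_{j\leq|T|}\frac{(\log j)^s}{j}\geq c(\log n)^{s+1},
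\]
while $\|G\|_s^s\leq C\log n$. This proves (ii).
\end{proof}

\begin{theorem}\label{thm:decay}
For all sufficiently large $n$ there are a real $A$ and a real vector $b$ such that $(A,I+tbb^T)\in\DD$ for $0\leq t\leq1$, and the corresponding solutions $X_t$ satisfy
\[
\sigma_j(X_1-X_t)\geq c\,(1-t)\,j^{-1/s},\qquad 1\leq j\leq cn .
\]
The change from $X_0$ to $X_1$ is also produced by a rank-one change of $A$ within $\DD$, with $Q=I$ fixed.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:comp} to the data $(A,I+bb^T)$ of Lemma~\ref{lem:data}, with $H=(1-t)bb^T$. For the last assertion, note that $X_1$ is also the solution for $(A',I)$.
\end{proof}

\begin{theorem}\label{thm:lip}
For $0<r\leq\infty$ let $\Lambda_r(n)$ be the least constant such that
\[
\|\Delta X\|_r\leq\Lambda_r(n)\,(\|\Delta Q\|_r+\|\Delta A\|_r)
\]
for all pairs of data in $\DD$. Then $\Lambda_r(n)\asymp\omega_r(n)$, with $\omega_r$ as in \eqref{eq:omega}. In particular, $\Lambda_r(n)$ is bounded in $n$ if and only if $r>s$.
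\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(ii). Taking $A=\wt A=0$ shows that $\Lambda_r(n)\geq1$. This settles the case $r>s$ and any bounded range of $n$. For large $n$, Theorem~\ref{thm:decay} gives $\Lambda_r(n)^r\geq c\sum_{j\leq cn}j^{-r/s}$. This settles the cases $r<s$ and $r=s\leq1$.

Let $r=s>1$, and take $A'$, $X$ and $G$ from Lemma~\ref{lem:data}. Let $\Phi$ belong to $(A',I)$. For $0<\delta<1$ the data $(\sqrt{1-\delta}\,A',\,I+\delta(X-I))$ also have the solution $X$, and their operator $\LL$ is $I-(1-\delta)\Phi$. Lemma~\ref{lem:comp} with $H=\delta G$ gives
\[
\Lambda_s(n)\geq\|(I-(1-\delta)\Phi)^{-1}G\|_s/\|G\|_s .
\]
Let $\delta\to0$ and use Lemma~\ref{lem:data}(ii).
\end{proof}

\begin{rem}
The least rank of a matrix within spectral distance $\varepsilon$ of $\Delta X$ is $\nu_{\Delta X}(\varepsilon)$. By Theorems~\ref{thm:upper}(i) and~\ref{thm:decay}, its maximum over rank-one changes within $\DD$ is of order $\min\{n,\varepsilon^{-s}\}$ for small $\varepsilon$ and large $n$. So corrections of rank polylogarithmic in $1/\varepsilon$ do not suffice in general for Eq.~\eqref{eq:main}.
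\end{rem}

\begin{rem}
Regard $X_t$ in Theorem~\ref{thm:decay} as an approximate solution of the equation with $Q=I+bb^T$. Its residual is $R=(1-t)bb^T$. If $s>2$, then $\|X_t-X_1\|_F\geq cn^{1/2-1/s}\|R\|_F$, however small $R$ is. In this case a residual bound of the form in \cite[Theorem 5.1]{Li} has no dimension-free analogue in the Frobenius norm.
\end{rem}

\section{Condition number}
Following Rice \cite{Ri}, the condition number is defined in \cite[Section 6]{Li} by
\[
c(X)=\lim_{\delta\to0}\ \sup\Bigl\{\frac{\|\Delta X\|_F}{\xi\delta}:\ \Delta A_i=\eta_iE_i,\ \Delta Q=\rho H,\ \|(E_1,\dots,E_m,H)\|_F\leq\delta\Bigr\},
\]
where $H$ is Hermitian. The choice $\xi=\eta_i=\rho=1$ gives $c_{abs}(X)$. The choice $\xi=\|X\|_F$, $\eta_i=\|A_i\|_F$, $\rho=\|Q\|_F$ gives $c_{rel}(X)$. Here the perturbed data need not lie in $\DD$.

\begin{theorem}\label{thm:cond}
We have
\[
\sup_{\DD}c_{abs}(X)\asymp\sup_{\DD}c_{rel}(X)\asymp
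\begin{cases}1,&\theta^2\sum p_i^2<1,\\ \log n,&\theta^2\sum p_i^2=1,\\ n^{1/2-1/s},&\theta^2\sum p_i^2>1.\end{cases}
\]
In the last two cases $s$ is the root of \eqref{eq:moran}, and for large $n$ the order is attained by real data with $Q=I$ and $X=\kappa I$.
\end{theorem}
\begin{proof}
Since $\LL$ is invertible, the implicit function theorem shows that the solution is differentiable in the data, with derivative
\[
(\Delta A,\Delta Q)\mapsto\LL^{-1}\Bigl(\Delta Q+\sum_{i=1}^m(A_i^*X^{p_i}\Delta A_i+\Delta A_i^*X^{p_i}A_i)\Bigr).
\]
Let $M$ be the norm of $\LL^{-1}$ on Hermitian matrices with the Frobenius norm. As in \eqref{eq:E},
\[
\frac\rho\xi\,M\leq c(X)\leq\frac{\rho+2\kappa\max_i\eta_i}{\xi}\,M .
\]
On $\DD$ we have $\sqrt n\leq\|Q\|_F\leq\|X\|_F\leq\kappa\sqrt n$ and $\|A_i\|_F\leq\sqrt{\kappa n}$. Hence $c_{abs}(X)\asymp c_{rel}(X)\asymp M$.

By Theorem~\ref{thm:s}, $P(2)=\theta^2\sum p_i^2$, so the three cases are $s<2$, $s=2$ and $s>2$. Theorem~\ref{thm:upper}(ii) gives $M\leq C\omega_2(n)$. For $A=0$ we have $M=1$, which suffices if $s<2$ or $n$ is bounded. Otherwise take the data $(A',I)$ of Lemma~\ref{lem:data}. Part (ii) gives $M\geq c\log n$ if $s=2$, and part (i) gives $M\geq cn^{1/2-1/s}$ if $s>2$.
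\end{proof}

\begin{rem}
We use the definition of $c(X)$ from \cite{Li}, but not the explicit expression given there, because the operator called $\LL$ in \cite{Li} is not the Fr\'echet derivative. For the scalar equation $x-a^2x^p=Q$ it equals $1+(1-p)a^2x^{p-1}$, whereas the derivative is $1-pa^2x^{p-1}$.
\end{rem}

\section{Examples}
The first example makes the growth in Theorem~\ref{thm:cond} explicit. The second shows that for $m=1$ polynomial decay does not require a specially designed matrix $V$.

\begin{example}
Let all $p_i=p$. Index the coordinates by the words $w$ of length at most $h$ in the letters $1,\dots,m$, and let $o$ be the empty word. Take
\[
A_i=\sqrt{(\kappa-1)\kappa^{-p}}\;V_i,\qquad V_i=\sum_{|w|<h}e_we_{wi}^T,\qquad Q=I+(\kappa-1)e_oe_o^T .
\]
Then $X=\kappa I$ and $\Phi Y=\theta p\sum_iV_i^TYV_i$. Therefore
\[
\LL^{-1}(e_oe_o^T)=\sum_w(\theta p)^{|w|}e_we_w^T,\qquad c_{abs}(X)\geq(\sqrt m\,\theta p)^h .
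\]
In the spectral norm, by contrast, $\|\LL^{-1}Y\|\leq\|Y\|/(1-\theta p)$. For $m=4$, $p=0.9$ and $\kappa=10$, the latter factor is below $5.27$ for every $n$. But $c_{abs}(X)\geq1.62^h$, where $n=(4^{h+1}-1)/3$, and the growth exponent is $1/2-1/s\approx0.348$.
\end{example}

\begin{example}\label{ex:random}
Let $m=1$ and $p=p_1$. Let $\mu$ be a measure with $d\geq2$ atoms, all greater than $1$. Let $X$ be a diagonal matrix whose entries are atoms of $\mu$, in proportions tending to $\mu$ as $n\to\infty$. Let $U$ be a Haar distributed unitary matrix and $v$ an independent uniformly distributed unit vector. Take
\[
N=(X-I)^{1/2},\qquad A=X^{-p/2}UN,\qquad Q=I,\qquad b=Nv .
\]
Then $X$ is the solution, and $\LL^{-1}(bb^*)$ is its derivative in the direction $\Delta Q=bb^*$.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $K_1(\mu)$, and define $s_\mu$ by $\sum\lambda_\alpha^{s_\mu}=1$. For a word $w=\alpha_1\cdots\alpha_k$, $k\geq0$, put $\gamma_w=\lambda_{\alpha_1}\cdots\lambda_{\alpha_k}$, and let $\gamma_{(j)}$ be the $j$th largest of these products. Put $\beta=\int(x-1)\,d\mu$. We claim that, for every fixed $j$,
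\begin{equation}\label{eq:random}
\sigma_j\bigl(\LL^{-1}(bb^*)\bigr)\to\beta\gamma_{(j)}\quad\text{in probability as }n\to\infty .
\end{equation}
Moreover, $\gamma_{(j)}$ is of exact order $j^{-1/s_\mu}$, with constants depending on $\mu$, and $\sup_\mu s_\mu=s$.

\begin{proof}
Diagonalizing $K_1(\mu)$ gives $k_1(x,y)=\sum_\alpha\psi_\alpha(x)\psi_\alpha(y)$ on the atoms, with real polynomials $\psi_\alpha$ such that $\int\psi_\alpha\psi_{\alpha'}\,d\mu=\lambda_\alpha\delta_{\alpha\alpha'}$. Put $S_w=U^*\psi_{\alpha_k}(X)\cdots U^*\psi_{\alpha_1}(X)$ and $z_w=NS_wv$. Then $\Phi^k(bb^*)=\sum_{|w|=k}z_wz_w^*$.

Given $U$, the inner product $z_{w'}^*z_w$ has mean $n^{-1}\tr(S_{w'}^*(X-I)S_w)$ and variance $O(1/n)$. So its limit is given by Lemma~\ref{lem:free}. If $|w|\neq|w'|$, the limit is $0$, because the joint distribution of $x$ and $u$ is unchanged when $u$ is multiplied by a scalar of modulus one. If $|w|=|w'|=k$, put $x_j=u^jxu^{-j}$. The limit is then
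\[
\tau\bigl(\psi_{\alpha_1'}(x_0)\cdots\psi_{\alpha_k'}(x_{k-1})\,(x_k-1)\,\psi_{\alpha_k}(x_{k-1})\cdots\psi_{\alpha_1}(x_0)\bigr).
\]
The $x_j$ are free, since nonzero powers of $u$ have trace $0$. Also $\tau(aya')=\tau(y)\tau(aa')$ whenever $y$ is free from $\{a,a'\}$. Working outwards from the middle, we find the value $\beta\gamma_w\delta_{ww'}$.

Thus, for fixed $k_0$, the Gram matrix of the $z_w$ with $|w|\leq k_0$ tends to $\diag(\beta\gamma_w)$. Its nonzero eigenvalues are those of $\sum_{k\leq k_0}\Phi^k(bb^*)$. The rest of the series \eqref{eq:inv} has norm at most $Cq^{k_0}$, uniformly in $n$. Letting $k_0\to\infty$ proves \eqref{eq:random}.

For $0<t<1$ let $J$ be the number of words with $\gamma_w>t$. Exactly $(d-1)J+1$ words have weight at most $t$ and a parent of weight greater than $t$. Their weights exceed $t\min\lambda_\alpha$, and the $s_\mu$th powers of these weights add up to $1$. Hence $J$ is of order $t^{-s_\mu}$, which gives the order of $\gamma_{(j)}$.

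Finally, $s_\mu\leq s$ because $P(s,\mu)\leq1$. If $r<s$, then $P(r,\mu)>1$ for some $\mu$, and this persists when an atom at $1$ is moved slightly. Such a measure has at least two atoms, and $s_\mu>r$.
\end{proof}
\end{example}

\end{document}
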